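# Smoothed CGS Can Need All $n$ Steps on Matrices Arbitrarily Close to the Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study, in exact arithmetic, the smoothed CGS algorithm used in Lukšan's inexact trust region method. For real matrices of order $n\ge7$ with $\|J-I\|\le\varepsilon\le1/2$, its first step reduces the relative residual to at most $\varepsilon^2$. We show that the relative residual can still exceed $\varepsilon^2/20$ after $n-1$ steps, with the standard shadow vector and without breakdown. The matrix is explicit and bidiagonal. For the same matrix, every strictly decreasing positive sequence below $\varepsilon^2/20$ is the sequence of relative residual norms in steps $3,\dots,n-2$ for some right-hand side. Almost every real matrix of order $n\ge7$ has right-hand sides for which the progress between steps $3$ and $n-1$ is arbitrarily small. The right-hand sides that we construct lie close to vectors that cause breakdown.

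**Key Words.** CGS algorithm, residual smoothing, lower bounds, prescribed convergence, trust region methods

## 1. Introduction

Let $J$ be a real nonsingular matrix of order $n$ and let $f\in R^n$ be nonzero. The trust region method of Lukšan (Ref. 1) obtains its steps by solving the Newton equation

$$Jd+f=0 \tag{1}$$

iteratively. It runs the conjugate gradient squared (CGS) algorithm of Ref. 2 from $d=0$ with the shadow vector $J^Tf$. This produces residuals $\tilde r_k$, directions $p_k$ and vectors $v_k=Jp_k$.

The residuals are then smoothed as in Ref. 3. One sets $r_0=-f$ and takes for $r_k$ the point of least Euclidean norm in $\tilde r_k+\mathcal V_k$, where

$$\mathcal V_k=\operatorname{span}\{r_{k-1}-\tilde r_k,\ v_k\}. \tag{2}$$

Equivalently, $r_k$ is the orthogonal projection of $r_{k-1}$ onto $\mathcal V_k^\perp$. We assume exact arithmetic throughout.

If no breakdown (division by zero) occurs, the residual norms have three properties, which are used in Ref. 1.

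(P1) $\|r_1\|\le\|f\|\sin\angle(f,Jf)$.

(P2) $\|r_k\|\le\|r_{k-1}\|$.

(P3) The residual vanishes after at most $n$ steps.

These properties guarantee no progress between the first step and the last. One might expect a better estimate for very well-behaved matrices, such as those with

$$\|J-I\|\le\varepsilon\le1/2. \tag{3}$$

On this class GMRES, and even Richardson's iteration, gains a factor $\varepsilon$ per matrix-vector product. Property (P1) can indeed be improved. Since $\mathcal V_1=\operatorname{span}\{Jf,J^2f\}$, we have

$$\|r_k\|\le\|r_1\|\le\|(I-J)^2f\|\le\varepsilon^2\|f\|,\qquad k\ge1. \tag{4}$$

Our main result, Theorem 2.1, is that for $n\ge7$ the estimate (4) is sharp within a factor of 20 **for every $k\le n-1$**. Below the level $\varepsilon^2/20$, moreover, any strictly decreasing positive values can be prescribed in steps $3,\dots,n-2$. One matrix serves for all these histories, and only $f$ varies. Section 3 treats almost all matrices and gives the consequence for the trust region method.

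Prescribed convergence was established for GMRES by Greenbaum, Pták and Strakoš (Ref. 4). The closest results for Lanczos-type methods known to us are the following two.

- Duintjer Tebbens and Meurant (Ref. 5) prescribe the residual norms of the biconjugate gradient method (BiCG) together with the spectrum. As in Ref. 4, the matrix is built from the desired history, and its distance from the identity is not controlled.
- Greenbaum (Ref. 6) keeps the matrix fixed and shows that the two-sided Lanczos process can reproduce a given three-term recurrence. This covers about $n/2$ steps and requires a freely chosen shadow vector.

Here the matrix is fixed, the shadow vector is determined by $f$, and the construction reaches the end of the process.

Like Ref. 6, we steer the process through its moments. That small changes of moments can move the roots of the Lanczos polynomials far away is familiar from spurious poles of Padé approximants (Ref. 7). To go beyond $n/2$ steps we need a real solution of a nonlinear system for Hankel minors, and we obtain it by minimization. The function minimized is a variant of the mirror superpotentials in Refs. 8–10. Minimizing such a function to obtain positive Toeplitz minors is an idea of Rietsch (Ref. 9), and the ratios of minors that we use as coordinates appear in Ref. 10.

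## 2. Smoothed CGS Algorithm with Prescribed Residual Norms

Put $b=-f$ and define a linear functional on real polynomials in $\lambda$ by

$$L_b(p)=b^TJ^\sigma p(J)b. \tag{5}$$

The value $\sigma=1$ corresponds to the shadow vector $J^Tf$, and $\sigma=0$ to the other common choice $f$. All lemmas and theorems below hold for either value.

We call a functional $L$ *$k$-regular* if

$$\det\big(L(\lambda^{i+j+s})\big)_{0\le i,j<l}\ne0\qquad\text{for } s=0,1 \text{ and } 1\le l\le k.$$

For $l\le k$, such a functional has polynomials $\phi_l,\psi_l$ of exact degree $l$ with

$$\phi_l(0)=1,\qquad L(\lambda^i\phi_l)=L(\lambda^{i+1}\psi_l)=0\quad(0\le i<l). \tag{6}$$

Here $\phi_l$ is unique and $\psi_l$ is unique up to a factor. Limits of $\psi_l$ are always understood after suitable scaling.

We use the standard polynomial description of CGS (Refs. 2 and 11). If $L_b$ is $n$-regular, then CGS and BiCG perform $n$ steps without breakdown. The BiCG residuals are $\phi_k(J)b$, and

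$$\tilde r_k=\phi_k(J)^2b,\qquad v_k\ \text{ is a nonzero multiple of }\ J\psi_{k-1}(J)^2b. \tag{7}$$

We first solve an inverse problem for Hankel matrices.

**Lemma 2.1** Let $M\ge2$ and $\tau=(\tau_1,\dots,\tau_{M-1})\in(0,\infty)^{M-1}$. Put

$$t_k=(-1)^{k-1}\tau_k\quad(1\le k<M),\qquad t_M=0. \tag{8}$$

There are real numbers $\mu_0,\mu_1,\dots$, continuous in $\tau$, with $\mu_{M-1}=1$ and $\mu_j=0$ for $j\ge M$, such that the matrices

$$H_k=(\mu_{i+j})_{0\le i,j<k}\quad(k\le M),\qquad H_k'=(\mu_{i+j+1})_{0\le i,j<k}\quad(k<M)$$

are nonsingular and the upper left entry of $H_k^{-1}$ is $t_k$.

**Proof:** Consider positive numbers $\xi_{i,j}$ with $i,j\ge1$ and $i+j\le M$. Fix $\xi_{k,M-k}=1/\tau_k$, and minimize

$$W=\xi_{1,1}+\sum_{i+j<M}\frac{\xi_{i+1,j}+\xi_{i,j+1}}{\xi_{i,j}}$$

over the remaining variables (there are none if $M=2$). If $W\le C$, then

$$C^{\,i+j-M}\xi_{i,M-i}\le\xi_{i,j}\le C^{\,i+j-1},$$

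so a minimizer exists. In the variables $\log\xi_{i,j}$, the function $W$ is a sum of exponentials of affine functions whose linear parts have no common nonzero root. Its Hessian is therefore positive definite, and the minimizer is unique and continuous in $\tau$. For $i+j<M$ it satisfies

$$\frac{\xi_{i+1,j}+\xi_{i,j+1}}{\xi_{i,j}^2}=c_{i,j}. \tag{9}$$

Here $c_{1,1}=1$, and otherwise $c_{i,j}=1/\xi_{i-1,j}+1/\xi_{i,j-1}$, a term with a zero index being omitted.

Define positive numbers $T_{i,j}$ by $T_{i,0}=T_{0,j}=1$ and $T_{i,j}=\xi_{i,j}T_{i-1,j-1}$. For $i,j\ge1$ with $i+j<M$, equation (9) gives

$$E_{i,j}:=\frac{T_{i+1,j}T_{i-1,j}+T_{i,j+1}T_{i,j-1}}{T_{i,j}^2}=c_{i,j}\,\frac{T_{i,j-1}T_{i-1,j}}{T_{i-1,j-1}^2}.$$

The last expression equals $1$ if $i=1$ or $j=1$, and equals $E_{i-1,j-1}$ otherwise. Hence all $E_{i,j}=1$, that is,

$$T_{i+1,j}T_{i-1,j}=T_{i,j}^2-T_{i,j+1}T_{i,j-1}. \tag{10}$$

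Put $h_j=T_{1,j}$ for $0\le j<M$ and $h_j=0$ for $j<0$. The Toeplitz determinants $\det(h_{j-p+q})_{1\le p,q\le i}$ satisfy (10) by the Desnanot–Jacobi identity. They agree with $T_{i,j}$ if $i\le1$ or $j=0$. By induction on $i$, they agree whenever $i+j\le M$.

Now set $\mu_j=h_{M-1-j}$. Reversing the order of the columns gives

$$\det(\mu_{i+j+s})_{0\le i,j<k}=(-1)^{k(k-1)/2}\,T_{k,M-k-s}\ne0\qquad(k+s\le M).$$

This proves nonsingularity. For $k<M$, Cramer's rule shows that the upper left entry of $H_k^{-1}$ is

$$(-1)^{k-1}T_{k-1,M-k-1}/T_{k,M-k}=(-1)^{k-1}/\xi_{k,M-k}=t_k.$$

For $k=M$ the relevant minor has a zero last row, so the entry is $0$. □

A change of scale turns these moments into a functional that vanishes on the multiples of a given polynomial.

**Lemma 2.2** Let $\chi$ be a real monic polynomial of degree $N\ge3$ with $\chi(0)\ne0$. There are two families of functionals $\ell$, depending on $\delta>0$, that vanish on all multiples of $\chi$ and are $N$-regular for small $\delta$. As $\delta\to0$, their polynomials behave as follows for $1\le k\le N-1$.

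(a) The first family also depends continuously on $\tau\in(0,\infty)^{N-2}$, and
$$\phi_k\to1-t_k\lambda,\qquad\psi_{k-1}\to1,$$
where $t_k$ is given by (8) with $M=N-1$. Both the regularity and the convergence are uniform on compact sets of $\tau$.

(b) For the second family, $\delta^{N-1}\phi_k$ tends to a nonzero multiple of $\lambda$, and $\psi_{k-1}\to1$.

**Proof:** Apply Lemma 2.1 with $M=N-1$ in case (a), and with $M=N$ and $\tau=(1,\dots,1)$ in case (b). Prescribe

$$\ell(\lambda^{j+1})=\mu_j\,\delta^{M-1-j}\qquad(0\le j<M),$$

and in case (a) also $\ell(1)=\delta^{M-1}$. In both cases $N$ consecutive moments are given. Since $\chi(0)\ne0$, they determine, linearly, a unique functional vanishing on the multiples of $\chi$.

As $\delta\to0$, this functional tends to the one, $\ell_0$, whose prescribed moments are $0,\dots,0,1$. One of the two Hankel determinants of order $N$ of $\ell_0$ is therefore $\pm1$. The shifted Hankel matrix is the unshifted one times a companion matrix of $\chi$, so both determinants are nonzero. They remain nonzero for small $\delta$.

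For the lower orders, put

$$z=\delta\lambda,\qquad \mu_j^\delta=\delta^{1-M}\ell(\lambda z^j),\qquad \Lambda=\delta^{1-M}\ell(1).$$

Then $\mu_j^\delta=\mu_j$ for $j<M$. For $j\ge M$ we have $\mu_j^\delta=O(\delta)$, because each moment of $\ell$ is bounded. In case (a), $\Lambda=1$. In case (b), $\delta^{N-1}\Lambda\to\ell_0(1)=-1/\chi(0)$.

Let $1\le k\le N-1$. The matrix $(\mu^\delta_{i+j})_{0\le i,j<k}$ tends to $H_k$. The matrix $(\delta^{1-M}\ell(z^{i+j}))_{0\le i,j<k}$ has upper left entry $\Lambda$ and other entries $\delta\mu^\delta_{i+j-1}$. Its determinant is thus

$$\Lambda\,\delta^{k-1}\big(\det H'_{k-1}+O(\delta)\big),$$

where $\det H_0'=1$. Hence $\ell$ is $N$-regular for small $\delta$.

Write $\phi_k=1-\lambda\sum_{j<k}g_jz^j$. Conditions (6) become

$$\sum_{j<k}\mu^\delta_{j}g_j=\Lambda,\qquad \sum_{j<k}\mu^\delta_{i+j}g_j=\delta\mu^\delta_{i-1}\quad(1\le i<k).$$

So $g/\Lambda$ tends to the first column of $H_k^{-1}$. Since $z=\delta\lambda$, we get $(1-\phi_k)/\Lambda\to t_k\lambda$. This proves both assertions about $\phi_k$, because in case (b) we have $k<M$ and hence $t_k\ne0$.

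Finally, seek $\psi_{k-1}$ as a polynomial in $z$ with constant term $1$. Its other coefficients solve a linear system with bounded right-hand side whose matrix tends to $H'_{k-1}$. They stay bounded, so $\psi_{k-1}\to1$ as a polynomial in $\lambda$. All these estimates are uniform on compact sets of $\tau$. □

We must now realize such functionals in the form (5), where only $b$ is free. Let $\chi_J$ be the monic characteristic polynomial of $J$. We call a unit vector $y$ a *base vector of degree $m$* if $\chi_J=Q\chi$ with coprime real monic factors, $\deg Q=m$, and the following conditions hold.

(B1) $L_y$ is $m$-regular and vanishes on the multiples of $Q$.

(B2) If $p(J)y+p(J^T)y=0$, then $\chi_J$ divides $p$.

For such a vector we write

$$\phi_*=Q/Q(0),\qquad u=\phi_*(J)^2y. \tag{11}$$

**Lemma 2.3** Let $y$ be a base vector of degree $m$, and let $N=n-m\ge3$.

(a) Let $\mathcal K\subset(0,\infty)^{N-2}$ be compact. There are continuous maps $b_\nu:\mathcal K\to R^n$ such that $L_b$ is $n$-regular for $b=b_\nu(\tau)$ and, uniformly on $\mathcal K$ as $\nu\to\infty$,
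$$b\to y,\qquad \phi_{m+k}\to(1-t_k\lambda)\phi_*,\qquad \psi_{m+k-1}\to\phi_*\qquad(1\le k\le N-1).$$

(b) There are vectors $b_\nu\to y$ with $n$-regular functionals, and numbers $\Lambda_{k,\nu}$ with $|\Lambda_{k,\nu}|\to\infty$, such that
$$\phi_{m+k}/\Lambda_{k,\nu}\to\lambda\phi_*,\qquad \psi_{m+k-1}\to\phi_*\qquad(1\le k\le N-1).$$

**Proof:** The map $b\mapsto L_b$ takes $R^n$ into the $n$-dimensional space of functionals vanishing on the multiples of $\chi_J$. Its derivative at $y$ in the direction $w$ is

$$p\mapsto w^T\big(q(J)y+q(J^T)y\big),\qquad q=\lambda^\sigma p.$$

By (B2) and the nonsingularity of $J$, only multiples of $\chi_J$ are annihilated for all $w$. The derivative is thus invertible, and the map is a diffeomorphism near $y$.

Fix a small $\delta$ and take $\ell$ from Lemma 2.2 for the factor $\chi$. Choose a polynomial $R$ with $RQ^2\equiv1 \pmod\chi$, and put

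$$K(p)=\ell(Rp),\qquad L=L_y+\eta K.$$

Then $K(Q^2p)=\ell(p)$, and $L$ vanishes on the multiples of $\chi_J$. For small $\eta>0$ we therefore have $L=L_b$, where $b$ is continuous in $\tau$ and tends to $y$ as $\eta\to0$.

Let $s\in\{0,1\}$ and $0\le k\le N$. In the basis $1,\dots,\lambda^{m-1},Q,\dots,\lambda^{k-1}Q$, the bilinear form $L(\lambda^spq)$ has the matrix

$$\begin{pmatrix}G+O(\eta)&O(\eta)\\ O(\eta)&\eta G'\end{pmatrix},$$

where $G$ and $G'$ are nonsingular Hankel matrices of $L_y$ and $\ell$. Its determinant is $\eta^k(\det G\det G'+O(\eta))$. The determinants of order below $m$ are nonzero by continuity. Thus $L$ is $n$-regular for small $\eta>0$.

Write the monic orthogonal polynomial of degree $m+k$ for this form as $A+QB$, where $\deg A<m$ and $B$ is monic of degree $k$. Divide the last $k$ orthogonality equations by $\eta$. As $\eta\to0$, the system tends to

$$L_y(\lambda^{s+i}A)=0\quad(i<m),\qquad K(\lambda^{s+i}QA)+\ell(\lambda^{s+i}B)=0\quad(i<k).$$

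This system is block triangular and nonsingular. In its solution, $A=0$ and $B$ is the corresponding orthogonal polynomial of $\ell$. Hence $\phi_{m+k}$ and $\psi_{m+k}$ tend to $\phi_*$ times the polynomials $\phi_k$ and $\psi_k$ of $\ell$, uniformly on $\mathcal K$ in case (a).

It remains to take $\delta_\nu\to0$, and then $\eta_\nu$ sufficiently small for each $\nu$. □

Part (b) forces the smoothing to repeat the same projection.

**Lemma 2.4** Take $b_\nu$ from Lemma 2.3(b). Suppose that $r_m\to r_m^*$ and that $\mathcal V=\operatorname{span}\{Ju,J^2u\}$ has dimension two. Then $r_{m+1},\dots,r_{n-1}$ all tend to the orthogonal projection of $r_m^*$ onto $\mathcal V^\perp$.

**Proof:** By (7), $\tilde r_{m+k}/\Lambda_{k,\nu}^2\to J^2u$, and a multiple of $v_{m+k}$ tends to $Ju$. The smoothed residuals are bounded, so (2) gives $\mathcal V_{m+k}\to\mathcal V$ for $1\le k\le N-1$. The corresponding orthogonal projections converge, and their common limit is idempotent. □

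We can now give the example. Let $e_1,\dots,e_n$ be the unit coordinate vectors, and let $S$ be the shift with $Se_i=e_{i+1}$ for $i<n$ and $Se_n=0$.

**Theorem 2.1** Let $n\ge7$, $0<\varepsilon\le1/2$, and

$$J=I-\frac\varepsilon2(S+D),\qquad D=\operatorname{diag}\big(-\tfrac12,\ \tfrac12,\dots,\tfrac12,\ 0,\ 1,\ -1\big). \tag{12}$$

Then $\|J-I\|\le\varepsilon$, and the following assertions hold.

(a) There is a vector $f$ for which no breakdown occurs and
$$\|r_{n-1}\|>\frac{\varepsilon^2}{20}\|f\|.$$

(b) Let $\varepsilon^2/20>\rho_3>\dots>\rho_{n-2}>0$. For all but finitely many $\rho_2\in(\rho_3,\varepsilon^2/20)$, there is a vector $f\ne0$ for which no breakdown occurs and
$$\|r_k\|=\rho_k\|f\|\qquad(2\le k\le n-2).$$

**Proof:** Put $a=\varepsilon/2\le1/4$, so that $\varepsilon^2/20=a^2/5$. The norm bound follows from $\|S\|=\|D\|=1$.

We first show that $e_j$ is a base vector of degree one for $j=1$ and $j=n-2$. The eigenvalue $J_{jj}$ is simple and $L_{e_j}(p)=J_{jj}^\sigma\,p(J_{jj})$. This gives (B1) with $Q=\lambda-J_{jj}$.

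The vectors $p(J)e_j$ and $p(J^T)e_j$ are supported on the indices $i\ge j$ and $i\le j$ respectively, and their $j$th entries are equal. If their sum is zero, both are zero. The subdiagonal entries of $J$ are nonzero, so $p$ is then divisible by both $\prod_{i\ge j}(\lambda-J_{ii})$ and $\prod_{i\le j}(\lambda-J_{ii})$. No diagonal entry before position $j$ equals one after it. Hence $\chi_J$ divides $p$, which is (B2).

*Part (a).* Take $y=e_1$ and the vectors $b_\nu$ of Lemma 2.3(b). The plane $\mathcal V_1$ tends to $\operatorname{span}\{Je_1,Je_2\}$. Its normal within $\operatorname{span}\{e_1,e_2,e_3\}$ is

$$w=w_1e_1+ae_2+(1-a/2)e_3,\qquad w_1=\frac{a^2}{1+a/2},$$

and $\|w\|\le1$. Thus $r_1\to r_1^*=w_1w/\|w\|^2$.

The vector $u$ in (11) is a nonzero multiple of $e_2+e_3$, and

$$J(e_i+e_{i+1})=(1-a/2)(e_i+e_{i+1})-a(e_{i+1}+e_{i+2})\qquad(i=2,3).$$

So $Ju$ and $J^2u$ are independent, and both are orthogonal to the unit vector $e=(e_2-e_3+e_4-e_5)/2$. Lemma 2.4 gives

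$$\lim_{\nu\to\infty}\|r_{n-1}\|\ge|e^Tr_1^*|\ge\frac{a^2}{1+a/2}\cdot\frac{1-3a/2}{2}\ge\frac{5a^2}{18}>\frac{a^2}5.$$

Since $\|b_\nu\|\to1$, we may take $f=-b_\nu$ for large $\nu$.

*Part (b).* Take $y=e_{n-2}$, so that $\phi_*=1-\lambda$. By Lemma 2.3(a), for $2\le k\le n-2$ we have $\tilde r_k\to(I-t_{k-1}J)^2u$, and a multiple of $v_k$ tends to $Ju$. We first choose $\tau$ so that the limiting recursion has the required norms.

This recursion takes place in the invariant subspace spanned by $e_{n-2},e_{n-1},e_n$. In these coordinates,

$$u=a^2(0,1,1),\qquad Ju=a^2(0,1-a,1),\qquad J^2u=2Ju-(1-a^2)u.$$

Also $r_1\to r_1^*=a^2w/\|w\|^2$, where now $w=(a^2,a,1-a)$ and again $\|w\|\le1$.

Let $P$ be the orthogonal projection onto the plane perpendicular to $Ju$ in this subspace. Put $h=\sqrt{1+(1-a)^2}$. We identify the plane isometrically with the complex numbers by sending $(0,-1,1-a)/h$ to $1$ and $(1,0,0)$ to $\mathrm i$. The point $\zeta_1=Pr_1^*$ satisfies

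$$\operatorname{Im}\zeta_1>0,\qquad \operatorname{Re}\zeta_1=\frac{a^2\big((1-a)^2-a\big)}{h\|w\|^2}\ge\frac{5a^2}{16\sqrt2}>\frac{a^2}5. \tag{13}$$

Since $Pu=-a^3/h$, the projection of the limit of $\tilde r_k$ is the real number

$$c_k=\frac{a^3}{h}\big((1-a^2)\tau_{k-1}^2-1\big). \tag{14}$$

Every $c_k>0$ comes from a unique $\tau_{k-1}>0$, which depends continuously on it.

Suppose that $Pr_{k-1}\to\zeta_{k-1}$ and that $\zeta_{k-1}$ is not real. Then $\mathcal V_k$ has a two-dimensional limit. Consequently $r_k$ tends to the point $\zeta_k$ nearest to the origin on the line through $\zeta_{k-1}$ and $c_k$.

Write $\zeta_1=\rho_1e^{\mathrm i\theta_1}$. By (13), $0<\theta_1<\pi/2$ and $\rho_1>\rho_2$. For $2\le k\le n-2$ define

$$\gamma_k=\arccos\frac{\rho_k}{\rho_{k-1}},\qquad \theta_k=\theta_{k-1}-\gamma_k\operatorname{sgn}\theta_{k-1},\qquad c_k=\frac{\rho_k}{\cos\theta_k}. \tag{15}$$

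Then $0<\gamma_k<\pi/2$, so $|\theta_k|<\pi/2$ and $c_k>0$. Call $\rho=(\rho_2,\dots,\rho_{n-2})$ admissible if no $\theta_k$ is zero.

Both $\rho_{k-1}e^{\mathrm i\theta_{k-1}}$ and $c_k$ lie on the line $\operatorname{Re}(\zeta e^{-\mathrm i\theta_k})=\rho_k$. For admissible $\rho$, induction therefore gives $\zeta_k=\rho_ke^{\mathrm i\theta_k}$. The limiting norms are thus the prescribed ones.

Next we make the norms exact. The admissible vectors form an open set, on which (14)–(15) define a continuous map $\tau(\rho)$. Let $\mathcal B$ be a closed ball in this set with centre $\rho$, and apply Lemma 2.3(a) to $\mathcal K=\tau(\mathcal B)$. For $\rho'\in\mathcal B$ and $b=b_\nu(\tau(\rho'))$, put

$$F_\nu(\rho')=\big(\|r_k\|/\|b\|\big)_{2\le k\le n-2}.$$

The limiting planes are nondegenerate throughout the compact set $\mathcal B$. So $F_\nu$ is continuous for large $\nu$ and converges uniformly to the identity. The map $\rho'\mapsto\rho+\rho'-F_\nu(\rho')$ then takes $\mathcal B$ into itself. Brouwer's theorem gives a point with $F_\nu(\rho')=\rho$.

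Finally, fix $\rho_3,\dots,\rho_{n-2}$. The equation $\theta_2=0$ holds for at most one $\rho_2$. If the first zero is $\theta_k$ with $k\ge3$, then

$$\theta_1-\gamma_2\pm\gamma_3\pm\dots\pm\gamma_k=0$$

for some choice of signs. Only $\gamma_2$ and $\gamma_3$ depend on $\rho_2$, and the derivative of $\gamma_2\pm\gamma_3$ can vanish only at $\rho_2=\sqrt{\rho_1\rho_3}$. Each of these finitely many equations thus has at most two solutions. All other values of $\rho_2$ give admissible vectors. □

## 3. General Matrices and the Trust Region Method

Stagnation is not peculiar to the matrix (12). In this section, $m=1$ if $J$ has a real eigenvalue and $m=2$ otherwise. A vector $y$ is cyclic if $y,Jy,\dots,J^{n-1}y$ are linearly independent.

**Lemma 3.1** Lebesgue almost every real matrix of order $n\ge3$ has a cyclic base vector of degree $m$.

**Proof:** Fix either value of $m$. The pairs $(Y,J)$, where $Y$ is an $m$-dimensional subspace and $J^TY\subset Y$, form a vector bundle of total dimension $n^2$ over the Grassmannian. The smooth map $(Y,J)\mapsto J$ takes null sets to null sets, and its image contains all matrices with the given value of $m$. It is therefore enough to treat almost every $J$ in each fibre.

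After an orthogonal change of basis,

$$J=\begin{pmatrix}B&0\\ *&C\end{pmatrix}$$

with $B$ of order $m$. Take $y=e_1$, and let $Q$ be the characteristic polynomial of $B$. We require that

- $J$ be nonsingular and $B$, $C$ have no common eigenvalue;
- $y$ be cyclic;
- $L_y$ be $m$-regular;
- $B_{12}+B_{21}\ne0$ if $m=2$.

Each condition excludes a proper algebraic subset of the fibre. For the second, consider $J=S$. For the third, consider a symmetric positive definite $B$ without zero entries.

Since $L_y(p)=e_1^TB^\sigma p(B)e_1$, condition (B1) holds. Suppose that $p(J)y+p(J^T)y=0$. The first $m$ coordinates give $p(B)e_1+p(B^T)e_1=0$. Let $c_0+c_1\lambda$ be the remainder of $p$ modulo $Q$, with $c_1=0$ if $m=1$. If $m=2$, the second coordinate gives $c_1=0$. The first coordinate then gives $c_0=0$.

Thus $Q$ divides $p$, so $p(J^T)y=0$ and hence $p(J)y=0$. As $y$ is cyclic, (B2) follows. □

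**Theorem 3.1** For almost every real matrix $J$ of order $n\ge7$, the following assertions hold.

(a) For every $0<\alpha<1$, there is a nonempty open set of vectors $f$ for which no breakdown occurs and
$$\|r_{n-1}\|>\alpha\|r_{m+1}\|>0.$$

(b) Let $\Gamma=\max\|I-J/\lambda\|^m$, the maximum being taken over the eigenvalues $\lambda$ of $J$. For any numbers $\rho_{m+1},\dots,\rho_{n-2}>\Gamma^2$, there is a vector $f\ne0$ for which no breakdown occurs and the unsmoothed CGS residuals satisfy
$$\|\tilde r_k\|=\rho_k\|f\|\qquad(m<k\le n-2).$$
The same holds for the BiCG residuals, with $\Gamma$ in place of $\Gamma^2$.

**Proof:** Take $y$ from Lemma 3.1. Since $y$ is cyclic, $p(J)y\ne0$ for every nonzero polynomial $p$ of degree at most $2m+2<n$.

For (a), use Lemma 2.3(b). For $k\le m$, the polynomials $\phi_k$ and $\psi_{k-1}$ tend to those of $L_y$. By induction on $k$, the two vectors in (2), suitably scaled, have limits $p(J)y$ with $p$ of exact degrees $2k$ and $2k-1$. These limits are independent, so $r_1,\dots,r_m$ converge.

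The vectors $Ju$ and $J^2u$ are independent for the same reason. By Lemma 2.4, $r_{m+1}$ and $r_{n-1}$ have a common limit. It has the form $p(J)y$ with $p(0)=1$ and $\deg p\le2m+2$, so it is nonzero. This proves the inequalities for large $\nu$. They persist in a neighbourhood of $b_\nu$, because regularity is an open condition and $\mathcal V_1,\dots,\mathcal V_{n-1}$ have dimension two.

For (b), use Lemma 2.3(a) on a cube $[\tau_-,\tau_+]^{n-m-2}$. The ratio $\|\tilde r_{m+k}\|/\|b\|$ is continuous in $\tau$ and tends uniformly to $\|(I-t_kJ)^2u\|$. This limit depends only on $\tau_k$. It tends to $\|u\|\le\Gamma^2$ as $\tau_k\to0$, and to infinity as $\tau_k\to\infty$.

Choose $\tau_-$ small, $\tau_+$ large, and then $\nu$ large. The ratio is below $\rho_{m+k}$ on the face $\tau_k=\tau_-$ and above it on the opposite face. The Poincaré–Miranda theorem gives all the equalities at once. For BiCG, apply the same argument to $\|(I-t_kJ)\phi_*(J)y\|$. □

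Under (3) we have $\Gamma\le(2\varepsilon/(1-\varepsilon))^m$, so the threshold in part (b) is small for matrices near the identity.

We finally return to Algorithm 2.1 of Ref. 1. We use the following features of it, in the notation of that paper.

- The initial radius is $\min(\|g\|^3/\|Jg\|^2,\ 2\|f\|^2/\|g\|,\ \bar\Delta)$, where $g=J^Tf$.
- In the $k$th outer iteration, the inner loop stops on leaving the trust region, after $2n$ steps, or when $\|r_i\|\le\omega_k\|f\|$. Here $\omega_k=\min(\|f\|^{1/2},\bar\tau_0^{\,k/n},\bar\omega_0)$.
- If the ratio of actual to predicted decrease is at least $\bar\rho_1\in(0,1)$, the step is accepted and the next radius is at least its length.

**Corollary 3.1** Let $n\ge7$ and $0<\varepsilon\le1/4$. Fix the parameters of the algorithm and switch off its outer stopping tests. There are a compactly supported $C^2$ map $f:R^n\to R^n$ and a starting point with the following properties.

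(a) The Jacobian satisfies $\|J(x)-I\|\le2\varepsilon$ on the unit ball, which contains all iterates.

(b) No breakdown occurs, and every outer iteration after the first performs exactly $n$ inner steps.

(c) For each $k$, the tolerance $\omega_k$ has a positive lower bound independent of $n$.

**Proof:** Let $A_1=I$, and let $A_k=A$ be the matrix (12) for $k\ge2$. Let $f_*$ be the vector of Theorem 2.1(a), scaled to unit length. For small $s>0$, put

$$s_k=s^{3^{k-1}},\qquad x_k=\sum_{j\ge k}s_jA_j^{-1}f_*.$$

Then $s_k/2\le\|x_k\|\le2s_k$.

Choose smooth functions $\Phi_0,\Phi_1:[0,\infty)\to[0,1]$ that vanish on $[1/4,\infty)$ and equal $1$ on $[0,1/100]$, with $|t\,\Phi_0'(t)|\le1/2$. This is possible because $\log25>2$. Define

$$f(x)=x+\Phi_0\Big(\frac{\|x\|}s\Big)(A-I)x-\sum_{k\ge1}\Phi_1\Big(\frac{\|x-x_k\|}{s_k}\Big)A_kx_{k+1}.$$

The terms of the sum have disjoint supports. The $k$th term and its first two derivatives are $O(s_k^3)$, $O(s_k^2)$ and $O(s_k)$, with constants independent of $n$. Hence $f$ is $C^2$, and for small $s$,

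$$\|J(x)-I\|\le3\varepsilon/2+O(s^2)\le2\varepsilon.$$

Multiplying $f$ by a smooth cutoff equal to $1$ near the unit ball makes its support compact. Near $x_k$ we have $f(x)=A_k(x-x_{k+1})$, so $f(x_k)=s_kf_*$ and $J(x_k)=A_k$.

Start at $x_1$. The Jacobian is $I$ and the initial radius is $s$, so one inner step leads to $x_2$. For the Newton step from $x_k$ to $x_{k+1}$, the ratio of actual to predicted decrease is $1-s_k^4\ge\bar\rho_1$.

Suppose that $x_k$, $k\ge2$, has been reached by such a step. The radius is then at least $s_{k-1}/2$. Every inner iterate has norm at most $2\|A^{-1}\|s_k\le3s_k$, so none is truncated. Also $\omega_k\le\sqrt{s_k}<\varepsilon^2/20$. By Theorem 2.1(a) and (P2), the loop continues until step $n$. It then returns the Newton step, which leads to $x_{k+1}$.

All requirements on $s$ are independent of $n$, and $\omega_k\ge\min(\sqrt{s_k},\bar\tau_0^{\,k},\bar\omega_0)$. □

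This problem satisfies the hypotheses of the convergence theorem of Ref. 1, with the angle and condition number constants both tending to $1$ as $\varepsilon\to0$. In any fixed outer iteration, Richardson's iteration would meet the same tolerance with a number of matrix-vector products independent of $n$.

These are worst-case results. Our right-hand sides lie near base vectors, at which CGS breaks down, and we make no claim about typical right-hand sides or finite precision. On the class (3), the stagnation is removed by restarting: by (4), every restart cycle gains at least the factor $\varepsilon^2$.
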